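# Singular Value Thresholding with One Lanczos Step per Iteration: Exact and Linear Convergence on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) for matrix completion spends most of its time on one SVD per iteration. The existing theory allows these SVDs to be inexact if their errors are summable, so the inner solver must become ever more accurate. We show that this is unnecessary. If block Lanczos bidiagonalization is started from vectors recycled from the previous iteration, it may be stopped once the spectral norm of its residual is at most the threshold $\tau$. With this fixed tolerance, SVT converges to the exact solution for all data, all initial guesses and every step size in $(0,2)$. A tolerance slightly above $\tau$, chosen from a lower bound on the smallest nonzero singular value of the solution, gives more. The method then converges linearly on every instance, which exact SVT does not, and all but finitely many iterations cost $2r$ matrix-vector products, where $r$ is the rank of the solution. A fixed tolerance also gives global convergence of Douglas–Rachford, three-operator and accelerated proximal gradient methods for nuclear norm problems.

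## 1 Introduction

Matrix completion asks for a matrix $A\in\mathbb R^{n_1\times n_2}$ of which only the entries indexed by a set $\Omega$ are known. Let $\mathcal P_\Omega$ set all other entries to zero. When $A$ has low rank, a standard approach is to fix $\tau>0$ and solve

$$\min_X\ \tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(A)\tag{1}$$

by the SVT algorithm of Cai, Candès and Shen [8]. Each iteration thresholds the singular values of a sparse matrix $Y^{k-1}$. For large problems one thresholds a low-rank approximation $M^k$ of $Y^{k-1}$ instead.

Bellavia, Bertini, Palitta and Porcelli [4] proved that SVT still converges if the resulting errors are summable. They derived two rigorous stopping criteria for Lanczos bidiagonalization, the simpler being $\|Y^{k-1}-M^k\|_F^2<C/k^{2+\epsilon}$. In their experiment both criteria made Lanczos generate almost the whole space, and the criterion that saved work is a heuristic. Their sequel [5] treats randomized SVDs, including subspace recycling, and proves convergence to a neighborhood of the solution.

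Computational experience suggests that much less work is needed. Lin and Wei [17] ran SVT and the alternating direction method of multipliers (ADMM) with one warm-started block Lanczos step per iteration. They saw almost no change in the iteration counts and left the proof open. Recycling is also used in [12, 18]. Rontsis, Goulart and Nakatsukasa [19] report that one block step often suffices in semidefinite programming, but their theory requires summable errors. The closest rigorous result we know is that of Li, Liu, Wen and Yuan [16]. They show that a warm-started polynomial filter may have constant degree, provided the degree is large enough for an assumed spectral gap along the iterates.

We prove that one step is enough, with no assumption on the spectrum of the iterates or on the sampling set. The step is supplemented by an occasional check that $\|Y^{k-1}-M^k\|_2$ is below a fixed tolerance, and by a rule for discarding vectors. The individual thresholding errors may be large. The proof rests on the fact that, for recycled vectors, the errors in the subgradient inequality *telescope*.

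Two ideas have precedents in other settings. A fixed number of warm-started inner steps is known to suffice for certain linear or convex inner solvers [6, 7, 9], whereas our inner solver moves a subspace and can be trapped in a wrong invariant subspace. The use of the smallest nonzero singular value of the solution in place of a spectral gap appears in [1] for a Frank–Wolfe method.

We write $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We set $|W|=(WW^T)^{1/2}$ and $(t)_+=\max(t,0)$. Projectors are orthogonal and arithmetic is exact.

### Contributions

- **A fixed stopping criterion.** With recycling, $\|Y^{k-1}-M^k\|_2\le\tau$ implies global convergence of SVT, with the classical error bound up to one additive term (Theorem 3.3). No larger tolerance works for all data.
- **One block Lanczos step per iteration.** We enforce this criterion with an algorithm whose additional work over $K$ iterations is $o(K)$ matrix-vector products (Theorem 3.5).
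- **Linear convergence on every instance.** With a tolerance slightly above $\tau$, the same algorithm converges linearly and uses $2rK+O(1)$ products (Theorem 3.6). Linear convergence is known for the $\ell_1$ analogue of SVT [15], but the usual error bounds for the nuclear norm need strict complementarity [22]. Exact SVT can indeed fail to converge linearly (Example 4.1).
- **Other methods.** The criterion also applies to splitting methods and to the accelerated proximal gradient method (Theorems 3.7 and 3.8).

Section 2 collects background on SVT and Lanczos bidiagonalization. Section 3 contains the main results, Section 4 gives examples that delimit them, and Section 5 concludes. Four matrix lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 The SVT algorithm

If $Y=\sum_i s_iu_iv_i^T$ is an SVD, let $\mathcal S_\tau(Y)=\sum_i(s_i-\tau)_+u_iv_i^T$. This is the proximal map of $\tau\|\cdot\|_*$ [8, Theorem 2.1]. It is nonexpansive in the Frobenius norm, and $X=\mathcal S_\tau(Y)$ if and only if $Y-X\in\tau\partial\|X\|_*$.

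Let $\mathcal Y$ be the space of matrices supported on $\Omega$. Given $Y^0\in\mathcal Y$ and a step size $\delta\in(0,2)$, SVT computes

$$X^k=\mathcal S_\tau(Y^{k-1}),\qquad Y^k=Y^{k-1}+\delta\,\mathcal P_\Omega(A-X^k).\tag{2}$$

We assume $\mathcal P_\Omega(A)\ne0$. Let $X^*$ be the solution of (1), $r\ge1$ its rank and $\sigma$ its smallest nonzero singular value. Put $e_k=\|X^k-X^*\|_F$. By optimality there is $Y^*\in\mathcal Y$ with $\mathcal S_\tau(Y^*)=X^*$.

Let $X^*=U_*\Sigma_*V_*^T$ be a compact SVD, and set $P_*=U_*U_*^T$, $Q_*=V_*V_*^T$ and $Z^*=U_*V_*^T$. Define
$$\mathcal P_{T^\perp}W=(I-P_*)W(I-Q_*),\qquad \mathcal P_TW=W-\mathcal P_{T^\perp}W.$$
The description of the subdifferential in [8, (2.6)] gives $\mathcal P_TY^*=X^*+\tau Z^*$.

Now let the matrices $X^k$ be arbitrary. We measure their inexactness by the violation of the subgradient inequality at a test matrix $W$,

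$$\varepsilon_k(W)=\tau\|X^k\|_*+\langle Y^{k-1}-X^k,\,W-X^k\rangle-\tau\|W\|_*.\tag{3}$$

Exact thresholding gives $\varepsilon_k(W)\le0$ for all $W$. We also set
$$D_k(Y')=\tau\|X^k\|_*-\tau\|X^*\|_*-\langle Y'-X^*,X^k-X^*\rangle .$$
Then $D_k(Y^*)\ge0$, and the definitions give

$$\langle (Y^{k-1}-X^k)-(Y'-X^*),\,X^k-X^*\rangle=D_k(Y')-\varepsilon_k(X^*).\tag{4}$$

The next lemma is the basic estimate of [8], with these two terms kept.

**Lemma 2.1.** *If $Y^k$ is updated as in (2), then for every $Y'\in\mathcal Y$,*

$$\|Y^k-Y'\|_F^2\le\|Y^{k-1}-Y'\|_F^2-\delta(2-\delta)e_k^2+2\delta\,\varepsilon_k(X^*)-2\delta D_k(Y').\tag{5}$$

*Proof.* Since $Y^{k-1}-Y'\in\mathcal Y$ and $\mathcal P_\Omega(A)=\mathcal P_\Omega(X^*)$, the left-hand side is at most
$$\|Y^{k-1}-Y'\|_F^2-2\delta\langle Y^{k-1}-Y',X^k-X^*\rangle+\delta^2e_k^2 .$$
By (4), the inner product equals $e_k^2+D_k(Y')-\varepsilon_k(X^*)$. ∎

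For exact SVT this yields the classical bound $\delta(2-\delta)\sum_ke_k^2\le\|Y^0-Y^*\|_F^2$.

### 2.2 Block Lanczos bidiagonalization and norm estimation

Suppose that $\ell\ge1$ steps of block Lanczos bidiagonalization are applied to $Y$, starting from a block $U$ of left vectors. They produce an orthonormal basis $V$ of the Krylov space $\mathcal K_\ell(Y^TY,Y^TU)$ and the approximation $M=YVV^T$. The only property we need is that the range of $V$ contains that of $Y^TU$. One step with $b$ vectors costs at most $2b$ products of $Y$ or $Y^T$ with a vector.

We estimate the norm of $E\in\mathbb R^{n_1\times n_2}$ by a *probe of length $q$*. This is the single-vector Lanczos method started from a uniformly random unit vector $x$. It returns a unit vector $w$ that maximizes $\|Ew\|_2$ over $\mathcal K_q(E^TE,x)$, and costs at most $2q-1$ products. Kuczyński and Woźniakowski [14, Theorem 4.2] proved that, for $\gamma\in(0,1)$,

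$$\operatorname{Prob}\big(\|Ew\|_2^2<(1-\gamma)\|E\|_2^2\big)\le1.648\sqrt{n_2}\;e^{-\sqrt\gamma\,(2q-1)}.\tag{6}$$

Their statement is for positive definite matrices. The semidefinite case follows by adding a multiple of the identity that tends to zero.

## 3 The recycled SVT method

### 3.1 Convergence analysis

The inner solver may be randomized. We write $\mathbb E_{k-1}$ for expectation conditional on the first $k-1$ iterations, which determine $Y^{k-1}$. In all the methods below each iterate is bounded by a deterministic constant depending on $k$, so the expectations exist.

**Definition 3.1.** Let $\theta>0$ and let $P_0$ be a projector on $\mathbb R^{n_1}$, for instance $P_0=0$. *Recycled thresholding with tolerance $\theta$* sets $X^k=\mathcal S_\tau(M^k)$, where the following hold for every $k\ge1$.

- **(R1)** $M^k=Y^{k-1}Q_k$, where $Q_k$ is a projector whose range contains the range of $(Y^{k-1})^TP_{k-1}$.
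- **(R2)** $\mathbb E_{k-1}\|Y^{k-1}-M^k\|_2^2\le\theta^2$.
- **(R3)** Given a compact SVD $M^k=\sum_is_iu_iv_i^T$, some of the $u_i$ are discarded, and $P_k$ projects onto the span of the others. Conditionally on everything computed so far, $u_i$ is discarded with probability at most $(1-s_i^2/\theta^2)_+$.

*Recycled SVT* combines this choice of $X^k$ with the update of $Y^k$ in (2).

Condition (R1) holds for any number of block Lanczos steps started from the retained vectors, and further directions may be added freely. Condition (R3) holds if nothing is discarded. Its random form, modeled on Russian roulette in Monte Carlo methods, will keep the block small.

Our potential function is
$$\phi_W(P)=\langle I-P,|W|\rangle .$$
It lies in $[0,\|W\|_*]$ when $0\preceq P\preceq I$, and measures how much of $W$ the retained vectors miss. We also use
$$Z^k=\frac{M^k-X^k}{\tau}=\sum_i\min(1,s_i/\tau)\,u_iv_i^T,\qquad \Pi_k=\sum_{s_i>\theta}u_iu_i^T .$$

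**Lemma 3.2.** *Under (R1), every matrix $W$ satisfies*

$$2\tau\,\varepsilon_k(W)\le\|Y^{k-1}-M^k\|_2^2\,\phi_W(P_{k-1})-\tau^2\phi_W\big(Z^k(Z^k)^T\big).\tag{7}$$

*Assume also (R2) and (R3), and let $W$ be determined by the first $k-1$ iterations. If $\theta\le\tau$, then*

$$2\tau\,\mathbb E_{k-1}\varepsilon_k(W)\le\theta^2\phi_W(P_{k-1})-\tau^2\,\mathbb E_{k-1}\phi_W(P_k).\tag{8}$$

*If $\theta\ge\tau$, then*

$$2\tau\,\mathbb E_{k-1}\varepsilon_k(W)\le\theta^2\big(\phi_W(P_{k-1})-\mathbb E_{k-1}\phi_W(P_k)\big)+(\theta^2-\tau^2)\,\mathbb E_{k-1}\phi_W(\Pi_k).\tag{9}$$

*Proof.* Write $Z=Z^k$, $E=Y^{k-1}(I-Q_k)$ and $N=Y^{k-1}-X^k=\tau Z+E$. The rows of $X^k$ and $Z$ lie in the range of $Q_k$, and the rows of $E$ are orthogonal to it. Hence
$$\langle N,X^k\rangle=\tau\langle Z,X^k\rangle=\tau\|X^k\|_*,\qquad NN^T=\tau^2ZZ^T+EE^T .$$
The first identity gives $\varepsilon_k(W)=\langle N,W\rangle-\tau\|W\|_*$. Let $W=\sum_jw_ja_jb_j^T$ be an SVD. Since $2\tau(x-\tau)\le x^2-\tau^2$ for every real $x$,
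$$2\tau\,\varepsilon_k(W)\le\sum_jw_j\,2\tau\big(\|N^Ta_j\|_2-\tau\big)\le\langle NN^T-\tau^2I,|W|\rangle=\langle EE^T,|W|\rangle-\tau^2\phi_W(ZZ^T).$$
Condition (R1) says that $P_{k-1}E=0$. Therefore $EE^T\preceq\|E\|_2^2(I-P_{k-1})$, which proves (7).

Complete the $u_i$ to an orthonormal basis, with $s_i=0$ for the new vectors. Let $\bar P$ be the expectation of $P_k$ conditional on everything that precedes the discarding. In this basis $I-\bar P$ is diagonal with entries at most $(1-s_i^2/\theta^2)_+$, and $I-ZZ^T$ is diagonal with entries $(1-s_i^2/\tau^2)_+$. If $\theta\le\tau$, it follows that $I-\bar P\preceq I-ZZ^T$. If $\theta\ge\tau$, it follows that
$$\theta^2(I-\bar P)\preceq\tau^2(I-ZZ^T)+(\theta^2-\tau^2)(I-\Pi_k).$$
Taking expectations in (7) and using (R2) gives (8) and (9). ∎

**Theorem 3.3.** *Let $\delta\in(0,2)$ and $Y^0\in\mathcal Y$.*

*(i) If $\theta\le\tau$, recycled SVT satisfies*
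$$\delta(2-\delta)\sum_{k\ge1}\mathbb E\|X^k-X^*\|_F^2\le\|Y^0-Y^*\|_F^2+\delta\tau\|X^*\|_* .$$

*(ii) If*

$$\tau^2\le\theta^2\le\tau^2+\tfrac14(2-\delta)\,\tau\sigma,\tag{10}$$

*it satisfies*
$$\tfrac59\,\delta(2-\delta)\sum_{k\ge1}\mathbb E\|X^k-X^*\|_F^2\le\|Y^0-Y^*\|_F^2+\frac{\delta\theta^2}{\tau}\|X^*\|_* .$$

*In both cases $X^k\to X^*$ almost surely, and the right-hand side also bounds $\mathbb E\|Y^k-Y^*\|_F^2$ for every $k$.*

*Proof.* (i) Let $\Psi_k=\|Y^k-Y^*\|_F^2+\delta\tau\,\phi_{X^*}(P_k)$. Inequality (5) with $Y'=Y^*$, together with (8), gives
$$\mathbb E_{k-1}\big[\Psi_k+\delta(2-\delta)e_k^2\big]\le\Psi_{k-1}.$$
Take expectations and sum over $k$.

(ii) Condition (10) implies

$$\theta-\tau\le\frac{\theta^2-\tau^2}{2\tau}\le\frac{(2-\delta)\sigma}{8}\le\frac\sigma4 .\tag{11}$$

The projector $\Pi_k$ corresponds to the singular values of $X^k$ that exceed $\theta-\tau$. Lemma A.1 therefore gives $\phi_{X^*}(\Pi_k)\le16e_k^2/(9\sigma)$. By (9) and (10),
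$$2\delta\,\mathbb E_{k-1}\varepsilon_k(X^*)\le\frac{\delta\theta^2}{\tau}\big(\phi_{X^*}(P_{k-1})-\mathbb E_{k-1}\phi_{X^*}(P_k)\big)+\tfrac49\,\delta(2-\delta)\,\mathbb E_{k-1}e_k^2 .$$
We conclude as in (i), with the weight $\delta\theta^2/\tau$ in place of $\delta\tau$.

In both cases $\sum_ke_k^2$ has finite expectation, so $e_k\to0$ almost surely. ∎

The $r$ leading singular values of $Y^*$ are $\sigma_i(X^*)+\tau$, so $\|Y^*\|_F^2\ge4\tau\|X^*\|_*$. For $Y^0=0$, the bound in (i) is thus at most $3/2$ times the classical bound for exact SVT.

**Remark 3.4.** There is a deterministic version that also discards vectors. Stop the warm-started Lanczos process when $\|Y^{k-1}-M^k\|_2\le\tau/\sqrt2$, and retain exactly the $u_i$ with $s_i>\tau/\sqrt2$. Then $I-Z^k(Z^k)^T\succeq\frac12(I-P_k)$, and (7) gives
$$\varepsilon_k(W)\le\frac\tau4\big(\phi_W(P_{k-1})-\phi_W(P_k)\big).$$
Hence the bound in (i) holds without expectations.

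Definition 3.1 also covers a randomized SVD [13] of $(Y^{k-1})^T$ whose sketching matrix includes the retained vectors. If its mean squared spectral error is at most $\tau^2$ and (R3) is respected, SVT converges to $X^*$ itself with a constant step size.

### 3.2 The case of a single Lanczos step

We now enforce (R1)–(R3) cheaply. Fix $\gamma\in(0,1/4]$ and $\eta\in(0,1)$, and put
$$\theta_j=(1-j\gamma)\theta\quad(j=1,2,3),\qquad q_k=1+\big\lceil\gamma^{-1/2}\log(3n_2k/\eta)\big\rceil .$$
Let $d_k=\|Y^{k-1}-Y^{k-2}\|_F$ for $k\ge2$. A counter $\chi$ bounds how far the residual has moved since its norm was last checked.

> **Algorithm 1** (recycled thresholding at iteration $k$)
>
> *Input:* $Y=Y^{k-1}$ and the retained vectors $U$, with $U$ empty for $k=1$.
>
> 1. Compute an orthonormal basis $V$ of the range of $Y^TU$. Set $\widehat M^k=YVV^T$.
> 2. If $k\ge2$, increase $\chi$ by $d_k+\|\widehat M^k-M^{k-1}\|_F$.
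> 3. If $k=1$ or $\chi>\gamma\theta$, set $\chi=0$ and repeat the following. Apply a fresh probe of length $q_k$ to $E=Y(I-VV^T)$, obtaining $w$. If $\|Ew\|_2>\theta_2$, normalize $(I-VV^T)w$ and append it to $V$. Otherwise leave the loop.
> 4. Set $M^k=YVV^T$. Obtain its compact SVD $\sum_is_iu_iv_i^T$ from that of $YV$, and set $X^k=\mathcal S_\tau(M^k)$.
> 5. Retain every $u_i$ with $s_i>\theta_3$. Retain each other $u_i$ independently with probability $s_i^2/\theta^2$.

All low-rank matrices are stored in factored form. Outside the probes, an SVT iteration with $b$ vectors takes $O(|\Omega|(b+1)+(n_1+n_2)b^2)$ operations.

Conditions (R1) and (R3) hold by construction. Say that a probe *fails* if $\|Ew\|_2\le\theta_2$ although $\|E\|_2>\theta_1$. Since $\theta_2/\theta_1\le1-\gamma$, inequality (6) bounds the conditional probability of a failure by $\eta/(5n_2k^2)$. An iteration contains at most $2n_2$ probes. Hence, with probability at least $1-\eta$, no probe ever fails.

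In the absence of failures, $\|Y^{k-1}-M^k\|_2\le\theta_1$ after an iteration with probes. After any other iteration it is at most $\theta_1+\chi\le\theta$, by the triangle inequality. Thus

$$\|Y^{k-1}-M^k\|_2\le\theta\qquad\text{for all }k.\tag{12}$$

For the analysis we replace the output of a failed probe by a leading right singular vector of $E$. This modified process always satisfies (12), and it coincides with Algorithm 1 on an event of probability at least $1-\eta$. Expectations below refer to the modified process. Their bounds therefore apply to Algorithm 1 restricted to that event.

Let $\operatorname{mv}(K)$ be the number of matrix-vector products in the first $K$ iterations. Let $\nu_k$ be the number of singular values of $M^k$ above $\theta_3$. It is at most the corresponding number for $Y^{k-1}$.

**Theorem 3.5.** *Apply Algorithm 1 to any sequence in which $Y^k$ is determined by the first $k$ iterations, and set*
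$$\Gamma_K=\frac1{\theta^2}\Big(\|Y^{K-1}\|_F^2+\sum_{k=2}^K\big(2d_k\|Y^{k-2}\|_F+d_k^2\big)\Big).$$
*Then*
$$\mathbb E\operatorname{mv}(K)\le2\sum_{k=1}^K\mathbb E\nu_k+\frac{\mathbb E\Gamma_K}{\gamma^3}+2q_K\Big(1+\frac{\mathbb E\Gamma_K+3\sqrt{K\,\mathbb E\Gamma_K}}{\gamma^2}\Big).$$
*In particular, $\mathbb E\operatorname{mv}(K)\le2\sum_{k\le K}\mathbb E\nu_k+O(K^{3/4}\log K)$ whenever*

$$\sup_k\mathbb E\|Y^k\|_F^2<\infty\quad\text{and}\quad\sum_k\mathbb Ed_k^2<\infty.\tag{13}$$

*Condition (13) holds for SVT in both cases of Theorem 3.3.*

*Proof.* We count the appended vectors, the retained vectors and the probes.

*Appended vectors.* Let $a_K$ be their number in the first $K$ iterations. Put $H(M)=\|\mathcal S_{\theta_3}(M)\|_F^2$ and
$$R^{k-1}=P_{k-1}M^{k-1}=P_{k-1}Y^{k-2}Q_{k-1}.$$
Step 5 gives $H(R^{k-1})=H(M^{k-1})$, and step 1 gives $P_{k-1}\widehat M^k=P_{k-1}Y^{k-1}$. Thus $P_{k-1}\widehat M^kQ_{k-1}$ is within Frobenius distance $d_k$ of $R^{k-1}$. Multiplication by projectors does not increase singular values, and $\sqrt H$ is 1-Lipschitz. Hence $H(\widehat M^k)^{1/2}\ge H(M^{k-1})^{1/2}-d_k$, and so

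$$H(M^{k-1})-H(\widehat M^k)\le2d_k\,H(M^{k-1})^{1/2}\le2d_k\|Y^{k-2}\|_F .\tag{14}$$

An appended vector $v$ satisfies $\|Yv\|_2\ge\|Ew\|_2>\theta_2$. By Lemma A.3 it increases $H$ by at least $\gamma^2\theta^2$. Summing and using (14),
$$\gamma^2\theta^2a_K\le\sum_{k=1}^K\big(H(M^k)-H(\widehat M^k)\big)\le\theta^2\Gamma_K .$$

*Retained vectors.* Let $l_k$ be the number of singular values of $M^k$ in $(0,\theta_3]$. Each of the corresponding vectors is discarded with probability at least $1-(1-3\gamma)^2\ge3\gamma$. The block starts empty and grows only by appending, so at most $a_K$ vectors are discarded in $K$ iterations. Therefore
$$\sum_{k\le K}\mathbb El_k\le\frac{\mathbb Ea_K}{3\gamma}.$$

*Probes.* For $k\ge2$ define
$$m_k=\|\widehat M^k-P_{k-1}Y^{k-1}\|_F^2+\|P_{k-1}Y^{k-1}-R^{k-1}\|_F^2,\qquad g_k=\|M^{k-1}-R^{k-1}\|_F^2 .$$
Here $g_k=\|M^{k-1}\|_F^2-\|R^{k-1}\|_F^2$ is the sum of the squares of the discarded singular values, so $\sum_{k=2}^Kg_k\le\theta^2a_K$. Using $P_{k-1}Y^{k-1}=P_{k-1}\widehat M^k$ and $\langle Y^{k-2},R^{k-1}\rangle=\|R^{k-1}\|_F^2$, we find
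$$\begin{aligned}m_k&=\|\widehat M^k\|_F^2-\|R^{k-1}\|_F^2-2\langle Y^{k-1}-Y^{k-2},R^{k-1}\rangle\\&\le\|M^k\|_F^2-\|M^{k-1}\|_F^2+g_k+2d_k\|Y^{k-2}\|_F .\end{aligned}$$
The square of the increment of $\chi$ at iteration $k$ is at most $4(d_k^2+m_k+g_k)$. The squared increments therefore sum to at most
$$4\theta^2(\Gamma_K+2a_K)\le9\theta^2\Gamma_K/\gamma^2 .$$
By the Cauchy–Schwarz inequality, the loop in step 3 is entered at most $1+3\sqrt{K\Gamma_K}/\gamma^2$ times. The number of probes is the number of entries plus $a_K$.

Step 1 costs at most $2\sum_{k\le K}(\nu_k+l_k)$ products in total. A probe, together with the product needed to append its vector, costs at most $2q_K$. These estimates and Jensen's inequality give the stated bound.

Under (13), the Cauchy–Schwarz inequality gives $\mathbb E\Gamma_K=O(\sqrt K)$. For SVT, (13) follows from Theorem 3.3 and $d_{k+1}\le\delta e_k$. ∎

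### 3.3 Linear convergence

The choice $\theta=\tau$ needs no information about the solution. We now place all the thresholds $\theta_j$ slightly above $\tau$. Parameters satisfying (10) and $\theta_3>\tau$ exist for every instance, and any positive lower bound on $\sigma$ is enough to choose them.

For such parameters, the Eckart–Young theorem gives $\nu_k\le r+e_k^2/(\theta_3-\tau)^2$. Theorems 3.3 and 3.5 then yield
$$\mathbb E\operatorname{mv}(K)\le2rK+O(K^{3/4}\log K).$$
Along individual trajectories more is true. Let $\kappa=1+\tau/\sigma$, and let $\mu\in(0,1]$ be the smallest *nonzero* singular value of the restriction of $\mathcal P_T$ to $\mathcal Y$. It is well defined because $\mathcal P_TY^*\ne0$.

**Theorem 3.6.** *Let $\delta\in(0,2)$ and $Y^0\in\mathcal Y$, and suppose that (10) holds and $\theta_3>\tau$. With probability at least $1-\eta$, SVT with Algorithm 1 has both of the following properties.*

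*(i) It converges linearly:*
$$\|X^k-X^*\|_F=O\big((1+c)^{-k/4}\big),\qquad c=\frac{\delta(2-\delta)\mu^2}{36\kappa^2}.$$

*(ii) All but finitely many iterations use no probe, perform one block Lanczos step with exactly $r$ vectors, and return a matrix of rank $r$. In particular, $\operatorname{mv}(K)=2rK+O(1)$.*

*The implied constants may depend on the trajectory.*

*Proof.* It suffices to prove both claims almost surely for the modified process. By Theorem 3.3, $e_k\to0$, and hence $d_k\to0$.

*Step 1: the block settles at size $r$.* Since $\theta_3>\tau$, we have $H(M^k)=\|\mathcal S_{\theta_3-\tau}(X^k)\|_F^2$, which converges. By the first inequality in (14),
$$\limsup_k\big(H(M^k)-H(\widehat M^k)\big)\le0 .$$
Each appended vector contributes at least $\gamma^2\theta^2$ to this difference. So only finitely many vectors are ever appended, and therefore only finitely many are discarded.

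Whenever $l_k\ge1$, a vector is discarded with conditional probability at least $3\gamma$. The conditional Borel–Cantelli lemma shows that $l_k=0$ for all large $k$. Also $\nu_k=r$ for all large $k$, because $X^k\to X^*$ and $0<\theta_3-\tau<\sigma$.

From now on let $k$ be large. Then $M^k=\widehat M^k$ and $X^k$ have rank $r$, the matrix $Z^k$ is the polar factor of $X^k$, and $P_k=Z^k(Z^k)^T$ projects onto the range of $X^k$. Write $\phi_k=\phi_{X^*}(P_k)$. Lemma A.1 with $\lambda=0$ gives $\phi_k\le e_k^2/\sigma$. By (7), (10) and (12),

$$2\varepsilon_k(X^*)\le\frac{\theta^2}{\tau}(\phi_{k-1}-\phi_k)+\frac{2-\delta}{4}\,e_k^2 .\tag{15}$$

*Step 2: an error bound.* The set of Lagrange multipliers need not admit a linear error bound. We use instead the affine space
$$\mathcal A=\{Y\in\mathcal Y:\ \mathcal P_TY=X^*+\tau Z^*\},$$
which contains all multipliers. Let $\rho_k$ be the Frobenius distance from $Y^k$ to $\mathcal A$. By the definition of $\mu$,
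$$\rho_{k-1}\le\mu^{-1}\|\mathcal P_TY^{k-1}-X^*-\tau Z^*\|_F .$$

Write $Y^{k-1}=X^k+\tau Z^k+E$. Then $E=(I-P_{k-1})E(I-Q_k)$ and $\|E\|_2\le\theta$. Since $(I-P_{k-1})X^{k-1}=0$ and $X^k(I-Q_k)=0$,
$$\sigma\|(I-P_{k-1})U_*\|_F\le\|(I-P_{k-1})X^*\|_F\le e_{k-1},\qquad\sigma\|(I-Q_k)V_*\|_F\le e_k .$$
It follows that
$$\|\mathcal P_TE\|_F\le\|P_*E\|_F+\|EQ_*\|_F\le\theta(e_{k-1}+e_k)/\sigma .$$
Lemma A.2 gives $\|Z^k-Z^*\|_F\le2e_k/\sigma$. Combining these bounds with (11),

$$\rho_{k-1}\le\frac\kappa\mu\,(e_{k-1}+3e_k).\tag{16}$$

*Step 3: descent toward $\mathcal A$.* Let $Y'=X^*+\tau Z^*+W'$ be the point of $\mathcal A$ nearest to $Y^{k-1}$, where $W'=\mathcal P_{T^\perp}Y'$. By Step 2,
$$\|W'\|_2\le\rho_{k-1}+e_k+\tau\|Z^k-Z^*\|_F+\theta=\theta+o(1).$$
Thus $Y'$ may fail to be a multiplier, and $D_k(Y')$ may be negative. We show that the loss is quadratic in $e_k$.

Split $W'=W_1+W_2$ into multiples of $W'$ with $\|W_1\|_2\le\tau$ and $\|W_2\|_2=(\|W'\|_2-\tau)_+$. Since $\|\tau Z^*+W_1\|_2\le\tau$, Lemma A.2 gives
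$$-D_k(Y')=\langle\tau Z^*+W',X^k\rangle-\tau\|X^k\|_*\le\langle W_2,\mathcal P_{T^\perp}X^k\rangle\le\frac{\theta-\tau+o(1)}{\sigma_r(X^k)}\,e_k^2 .$$
By (11), $-2D_k(Y')\le\big(\tfrac14(2-\delta)+o(1)\big)e_k^2$.

Put $\Psi_k=\rho_k^2+(\delta\theta^2/\tau)\phi_k$. Insert the last bound and (15) into (5), and use $\rho_k\le\|Y^k-Y'\|_F$. For all large $k$ we obtain

$$\Psi_k\le\Psi_{k-1}-\tfrac13\,\delta(2-\delta)\,e_k^2 .\tag{17}$$

*Step 4: conclusion.* Inequality (16) and the bound $(\delta\theta^2/\tau)\phi_k\le2\kappa e_k^2$ give
$$\Psi_k\le12\kappa^2\mu^{-2}(e_k^2+e_{k+1}^2).$$
Two applications of (17) yield
$$\Psi_{k-1}-\Psi_{k+1}\ge c\,\Psi_k\ge c\,\Psi_{k+1}.$$
Hence $\Psi_k=O((1+c)^{-k/2})$, and (17) proves (i).

Finally, $d_{k+1}\le\delta e_k$ and $\|M^k-X^*-\tau Z^*\|_F\le2\kappa e_k$. By (i) the increments of $\chi$ are summable, so only finitely many probes occur. Together with Step 1 this proves (ii). ∎

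The tolerance above $\tau$ is what produces the linear rate. It lets the algorithm ignore singular values of $Y^k$ that lie just above $\tau$. The iterates then have rank exactly $r$, which makes the loss in Step 3 quadratic.

### 3.4 Other thresholding methods

Lemma 3.2 does not use the SVT update or strong convexity. Consider

$$\min_X\ \tau\|X\|_*+g(X)+h(X),\tag{18}$$

where $g$ is proper, closed and convex, and $h$ is convex with an $L$-Lipschitz gradient. We assume that (18) has a solution. After scaling the objective so that the proximal step equals one, the method of Davis and Yin [11] thresholds $Y^{k-1}$ to obtain $X^k$ and then sets

$$G^k=\operatorname{prox}_g\big(2X^k-Y^{k-1}-\nabla h(X^k)\big)-X^k,\qquad Y^k=Y^{k-1}+\delta G^k .\tag{19}$$

For $h=0$ this is Douglas–Rachford splitting, equivalently ADMM. It covers nuclear norm minimization under affine constraints, and robust principal component analysis, where $g$ is a multiple of the entrywise $\ell_1$ norm of $A-X$.

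In this subsection $Y^*$ denotes a fixed point of the exact iteration, and $X^*=\mathcal S_\tau(Y^*)$. Being a fixed point means that $X^*-Y^*-\nabla h(X^*)\in\partial g(X^*)$, so $X^*$ solves (18). Fixed points exist by the sum rule for subdifferentials.

**Theorem 3.7.** *Let $0<\delta<2-L/2$, and use recycled thresholding with $\theta\le\tau$ in (19). For every $Y^0$, the sequence $X^k$ converges almost surely to a solution of (18). Moreover (13) holds, and every fixed point $Y^*$ satisfies*
$$\delta\Big(2-\frac L2-\delta\Big)\sum_{k\ge1}\mathbb E\|G^k\|_F^2\le\|Y^0-Y^*\|_F^2+\delta\tau\|X^*\|_* .$$

*Proof.* Put $B=X^k-X^*$, $N=Y^{k-1}-Y^*-B$ and $C=\nabla h(X^k)-\nabla h(X^*)$. Monotonicity of $\partial g$ gives
$$\langle N+G^k+C,\,B+G^k\rangle\le0 .$$
Cocoercivity of $\nabla h$ gives $-\langle C,B+G^k\rangle\le\frac L4\|G^k\|_F^2$, and (4) gives $-\langle N,B\rangle\le\varepsilon_k(X^*)$. Therefore
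$$\|Y^k-Y^*\|_F^2\le\|Y^{k-1}-Y^*\|_F^2-\delta\Big(2-\frac L2-\delta\Big)\|G^k\|_F^2+2\delta\,\varepsilon_k(X^*).$$
By (8),
$$\Psi_k(Y^*)=\|Y^k-Y^*\|_F^2+\delta\tau\,\phi_{X^*}(P_k)$$
is a nonnegative supermartingale. Summation gives the stated bound and (13).

To prove convergence, let $\bar X^k=\mathcal S_\tau(Y^{k-1})$. The subgradient inequality at $\bar X^k$ gives $\|X^k-\bar X^k\|_F^2\le\varepsilon_k(\bar X^k)$. Apply (8) with $W=\bar X^k$, sum over $k$, and use Lemma A.4:
$$\sum_{k=1}^K\mathbb E\|X^k-\bar X^k\|_F^2\le\frac\tau2\Big(\|\bar X^1\|_*+\sqrt{2n_1}\sum_{k=2}^K\mathbb Ed_k\Big)=O(\sqrt K).$$
By Fatou's lemma, $\liminf_k\|X^k-\bar X^k\|_F=0$ almost surely.

We now use a standard device for random Fejér sequences [10]. Almost surely, $G^k\to0$ and $\Psi_k(Y^*)$ converges for every $Y^*$ in a countable dense set of fixed points. In particular $Y^k$ is bounded. By Lemma A.4 the functions $\Psi_k$ are locally Lipschitz uniformly in $k$, so $\Psi_k(Y^*)$ converges for every fixed point.

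Choose a subsequence along which $X^k-\bar X^k\to0$ and $Y^{k-1}$ converges. Since $G^k\to0$, its limit is a fixed point, which we call $Y^*$. Along this subsequence $X^k\to X^*$ and $Y^k\to Y^*$. By (R3), $\phi_{X^k}(P_k)=0$, so Lemma A.4 gives $\Psi_k(Y^*)\to0$ along the subsequence, and hence along the whole sequence.

Thus $Y^k\to Y^*$ and $\phi_{X^*}(P_k)\to0$. Finally, (4) and (7) give
$$\|X^k-X^*\|_F^2\le\langle Y^{k-1}-Y^*,X^k-X^*\rangle+\frac{\|Y^{k-1}\|_2^2}{2\tau}\,\phi_{X^*}(P_{k-1})\longrightarrow0 .\qquad∎$$

A tolerance strictly below $\tau$ also preserves acceleration. Let $g=0$ and $L\le1$, and let $F$ be the objective in (18). The accelerated proximal gradient method [3, 20] starts from $X^0=B^1=0$. It thresholds $Y^{k-1}=B^k-\nabla h(B^k)$ to obtain $X^k$, and sets
$$B^{k+1}=X^k+\frac{k-1}{k+2}(X^k-X^{k-1}).$$

**Theorem 3.8.** *With recycled thresholding and $\theta<\tau$, this method satisfies (13) and*
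$$\mathbb EF(X^K)-F(X^*)\le\frac{2}{(K+1)^2}\Big(\|X^*\|_F^2+\frac{\tau^3\|X^*\|_*}{\tau^2-\theta^2}\Big).$$

*Proof.* Convexity and smoothness of $h$, together with (3), give for every $W$
$$F(X^k)-F(W)\le\tfrac12\|B^k-W\|_F^2-\tfrac12\|X^k-W\|_F^2+\varepsilon_k(W).$$
Let $t_k=(k+1)/2$, $C^0=0$ and $C^k=t_kX^k-(t_k-1)X^{k-1}$. Then $C^{k-1}=t_kB^k-(t_k-1)X^{k-1}$.

As in [3], add the inequalities for $W=X^{k-1}$ and $W=X^*$ with weights $t_k(t_k-1)$ and $t_k$. Since $\phi_{X^{k-1}}(P_{k-1})=0$, inequality (8) gives $\mathbb E\varepsilon_k(X^{k-1})\le0$. Summing over $k$, and using $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$, we obtain
$$\mathbb E\Big[t_K^2\big(F(X^K)-F(X^*)\big)+\tfrac12\|C^K-X^*\|_F^2\Big]\le\tfrac12\|X^*\|_F^2+\sum_{k=1}^Kt_k\,\mathbb E\varepsilon_k(X^*).$$
Put $\omega=\theta^2/\tau^2$, so that $\omega t_{k+1}-t_k=\frac12\big(1-(1-\omega)(k+2)\big)$. By (8), the last sum is at most
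$$\frac\tau2\|X^*\|_*\Big(1+\sum_{k\ge1}(\omega t_{k+1}-t_k)_+\Big)\le\frac{\tau\|X^*\|_*}{2(1-\omega)} .$$
This proves the rate and shows that $C^k$ is bounded in mean square. So is $X^k$, being a convex combination of $C^1,\dots,C^k$. Since $X^k-X^{k-1}=(C^k-X^{k-1})/t_k$, we get $\mathbb Ed_k^2=O(k^{-2})$, and (13) follows. ∎

The cost bound of Theorem 3.5 therefore applies to both methods.

## 4 Examples

The first example shows that exact SVT does not have the property proved in Theorem 3.6. The other two concern the hypotheses of Theorem 3.3.

**Example 4.1 (exact SVT need not converge linearly).** Let $\tau=3$ and $\delta\in(0,1]$, and mark unobserved entries by question marks:
$$A=\begin{pmatrix}?&1&4&0\\1&?&4&0\end{pmatrix},\qquad Y(y,z,t)=\begin{pmatrix}0&y&z&t\\y&0&z&-t\end{pmatrix}.$$
The matrix $Y=Y(y,z,t)$ has left singular vectors $u=(1,1)^T/\sqrt2$ and $v=(1,-1)^T/\sqrt2$. The corresponding singular values are $s_1=(y^2+2z^2)^{1/2}$ and $s_2=(y^2+2t^2)^{1/2}$. Hence
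$$\mathcal S_3(Y)=(c_1uu^T+c_2vv^T)Y,\qquad c_i=(1-3/s_i)_+ .$$
The matrix $\mathcal S_3(Y(3,6,0))$ has both rows equal to $(1,1,4,0)$. It is feasible, so it is $X^*$.

Exact SVT preserves the family $Y(y,z,t)$. It updates the last parameter by $t_k=(1-\delta c_{2,k})t_{k-1}$, where $c_{2,k}<1$ is the coefficient $c_2$ of $Y^{k-1}$. Start with any $t_0\ne0$ and suppose that $\sum_ke_k<\infty$.

Then $Y^k$ converges to some $Y(y,z,t)$ whose thresholding is $X^*$. This forces $s_1=9$, $s_2\le3$ and $y=3$, and so $t=0$. On the other hand, $c_{2,k}\le\|v^TX^k\|_2/3\le e_k/3$ is summable, so $t_k$ has a nonzero limit. This is a contradiction. The errors of exact SVT are therefore not even summable, whereas Theorem 3.6 gives linear convergence from the same initial guess.

**Example 4.2 (no tolerance above $\tau$ works for all data).** Given $\theta>\tau$, put $a=(\theta-\tau)/2$. With $u$ as above, take
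$$A=\begin{pmatrix}a&a\\a&?\end{pmatrix},\qquad Y^0=\begin{pmatrix}0&\theta\\\theta&0\end{pmatrix},\qquad P_k=Q_k=uu^T\ \text{ for all }k .$$
Then $M^1=\theta uu^T$ and $\|Y^0-M^1\|_2=\theta$. The matrix $X^1=2a\,uu^T$ is feasible, so the iteration is stationary and satisfies (R1)–(R3).

However, $X^1\ne X^*$. If the missing entry is $x\le a$, the objective of (1) equals
$$\tau\sqrt{(a-x)^2+4a^2}+\tfrac12(3a^2+x^2).$$
Its left derivative at $x=a$ is $a>0$, so decreasing $x$ improves it.

**Example 4.3 (recycling cannot be omitted).** Let $A=(1,0)$ be fully observed, fix any $\theta>0$, and drop the range condition from (R1). If $\|Y^{k-1}\|_2\le\theta$, take $Q_k=0$. Otherwise there are two lines through the origin at distance $\theta$ from $Y^{k-1}$. Let $Q_k$ project onto the one that makes the larger angle with the first axis. Then (R2) holds.

If $X^k\to A$, then $\|M^k\|_2\to1+\tau$, so the angle between the two lines has a nonzero limit. But the chosen line approaches the first axis, and hence so does the other. This is a contradiction.

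## 5 Conclusions

SVT does not need increasingly accurate SVDs. With recycled vectors, a fixed bound on the spectral norm of the residual gives convergence to the exact solution, and the same holds for the main splitting and gradient methods for nuclear norm problems. With a tolerance slightly above the threshold, SVT converges linearly on every instance and eventually needs one Lanczos step with $r$ vectors per iteration.

The linear rate requires a lower bound on $\sigma$, and we do not bound the iteration at which it begins. The bounds of Theorems 3.3 and 3.5 do hold from the first iteration. As in [4, 8], the analysis is restricted to $\delta<2$. We have not studied rounding errors or tested Algorithm 1 numerically.

## Appendix

In Lemmas A.1 and A.2 we use the notation of Section 2.1 and put $e=\|X-X^*\|_F$. The first is a variant of Wedin's perturbation bound [21].

**Lemma A.1.** *Let $0\le\lambda<\sigma$, and let $\Pi$ project onto the left singular vectors of $X$ whose singular values exceed $\lambda$. Then $\phi_{X^*}(\Pi)\le\sigma e^2/(\sigma-\lambda)^2$.*

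*Proof.* Let $\Pi'$ be the corresponding right projector. The matrix $X_0=(I-\Pi)X=X(I-\Pi')$ has spectral norm at most $\lambda$. Put $\alpha=\|(I-\Pi)U_*\Sigma_*\|_F$ and $\beta=\|(I-\Pi')V_*\Sigma_*\|_F$. The identity
$$(I-\Pi)U_*\Sigma_*=(I-\Pi)(X^*-X)V_*+X_0(I-\Pi')V_*$$
gives $\alpha\le e+\lambda\beta/\sigma$. By symmetry, $\beta\le e+\lambda\alpha/\sigma$. Hence $\alpha\le\sigma e/(\sigma-\lambda)$, and
$$\phi_{X^*}(\Pi)=\|(I-\Pi)U_*\Sigma_*^{1/2}\|_F^2\le\alpha^2/\sigma .\qquad∎$$

**Lemma A.2.** *Let $X$ have rank $r$, compact SVD $U\Sigma V^T$ and polar factor $Z=UV^T$. Then $\|Z-Z^*\|_F\le2e/\sigma$ and $\|\mathcal P_{T^\perp}X\|_*\le e^2/\sigma_r(X)$.*

*Proof.* Let $a_i$ and $b_i$ be the columns of $U_*$ and $V_*$. Since $\langle Z-Z^*,X\rangle\ge0$,
$$e\,\|Z-Z^*\|_F\ge\langle Z^*-Z,X^*\rangle=\sum_i\sigma_i(X^*)(1-a_i^TZb_i)\ge\sigma\big(r-\langle Z,Z^*\rangle\big)=\frac\sigma2\|Z-Z^*\|_F^2 .$$
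For the second claim, write $\mathcal P_{T^\perp}X=[(I-P_*)X]\,X^\dagger\,[X(I-Q_*)]$, where $X^\dagger$ is the pseudoinverse. The outer factors have Frobenius norm at most $e$, and $\|X^\dagger\|_2=1/\sigma_r(X)$. ∎

**Lemma A.3.** *Let $V$ have orthonormal columns and let $v$ be a unit vector orthogonal to them. Put $M=YVV^T$ and $M'=M+Yvv^T$. For every $\lambda>0$,*
$$\|\mathcal S_\lambda(M')\|_F^2\ge\|\mathcal S_\lambda(M)\|_F^2+(\|Yv\|_2-\lambda)_+^2 .$$

*Proof.* The function $\psi(x)=(\sqrt x-\lambda)_+^2$ is convex and nonnegative on $[0,\infty)$. By Jensen's inequality, every orthonormal family $(w_j)$ satisfies
$$\|\mathcal S_\lambda(M')\|_F^2=\operatorname{trace}\psi(M'^TM')\ge\sum_j\psi(\|M'w_j\|_2^2).$$
Take $v$ together with the right singular vectors in a compact SVD of $M$. ∎

**Lemma A.4.** *For every projector $P$ on $\mathbb R^{n_1}$, we have $|\phi_W(P)-\phi_{W'}(P)|\le\sqrt{2n_1}\,\|W-W'\|_F$.*

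*Proof.* We have $\|I-P\|_F\le\sqrt{n_1}$. The Araki–Yamagami inequality [2] states that $\big\||W|-|W'|\big\|_F\le\sqrt2\,\|W-W'\|_F$, and it applies to rectangular matrices after padding with zeros. ∎
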